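\documentclass[10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newcommand{\mcal}[1]{\mathcal{#1}}
\newcommand{\mbb}[1]{\mathbb{#1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf A Short Proof of Chordal Sparsity for\\
Lipschitz Constant Estimation of Deep Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LipSDP bounds the Lipschitz constant of a neural network through one large
semidefinite constraint. Xue, Lindemann, Robey, Hassani, Pappas, and Alur
proved that, for multipliers of any bandwidth $\tau$, this constraint is
\emph{chordally sparse} and splits without loss into one constraint per
maximal clique. We give a short, self-contained proof of their full result.
A single observation, that certain corner blocks of the constraint matrix
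vanish, replaces their six sparsity lemmas. Reading those zeros as
orthogonality relations then gives the splitting as a telescoping sum of
projectors. This step uses no chordal decomposition theorem and no
elimination, and it treats singular and nonsingular matrices alike.
\end{abstract}

\section{Introduction}

The output of a neural network can react sharply to a small change in its
input. For a network $f:\mbb{R}^{n_1}\to\mbb{R}^m$, this sensitivity is
controlled by any constant $L$ with
\begin{align*}
  \|f(x)-f(y)\|\le L\|x-y\| \quad\text{for all } x,y\in\mbb{R}^{n_1}.
\end{align*}
The semidefinite program LipSDP~\cite{fazlyab} searches for such a constant,
but its constraint has one row for every neuron. The authors in~\cite{xue}
restrict its multiplier matrix to bandwidth $\tau$ and prove a three-part
result: the constraint has an explicit sparsity pattern, the pattern is
chordal with explicit maximal cliques, and splitting along these cliques
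gives an equivalent program, \emph{Chordal-LipSDP}.

Their proof of the pattern takes five steps, six lemmas, and three auxiliary
edge sets. Chordality and equivalence then rest on two cited results. In this
paper, we prove all three parts \emph{directly from the definitions}. The
theorems are those of~\cite{xue}, and our contributions concern their proof:
\begin{itemize}
  \item We obtain the pattern from one comparison of column supports, which
  handles all four multiplier terms at once.
  \item We obtain the equivalence from the same comparison, by a formula for
  the small matrices. This argument does not involve the graph.
  \item We obtain chordality and the maximal cliques together, by looking at
  the least vertex of a cycle or clique.
\end{itemize}

\subsection{Related Work}

The closest work is~\cite{xue}, which contains the only earlier proof for
general $\tau$ that we know of. Later treatments use diagonal multipliers,
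i.e., $\tau=0$, for which the LipSDP matrix is block tridiagonal. The authors
in~\cite{pauli-control} derive layerwise inequalities equivalent to LipSDP.
The authors in~\cite{eclipse} decompose the strict inequality by successive
Schur complements; see also~\cite[Appendix A]{kuang}. For the related safety
verification problem, the authors in~\cite{xue-verif} adapt the analysis
of~\cite{xue} and again invoke the chordal decomposition theorem.

That theorem says that a positive semidefinite matrix with a chordal pattern
is a sum of positive semidefinite matrices supported on the maximal
cliques~\cite{griewank,agler}. It has elementary proofs based on a perfect
elimination ordering~\cite{kakimura} or on Cholesky factorization without
fill-in~\cite[Section 9.2]{vandenberghe}, \cite[Appendices A and B]{zheng}.

The devices that we use in its place are classical. Taking differences of
nested projectors is block Gram--Schmidt orthogonalization, which for
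definite matrices gives the terms of a block Cholesky factorization. Our use
of it follows the innovations argument showing that a stationary process
whose correlations vanish beyond a fixed lag is a moving
average~\cite[Section 3.2]{brockwell}. The least-vertex argument is the usual
one for interval graphs; see~\cite{fulkerson} for elimination orderings and
chordality.

\section{Background and Problem Formulation}

This section fixes the setting, in the notation of~\cite{xue}.

\subsection{Lipschitz Constant Estimation of Neural Networks}

Let $K\ge2$, and let $f(x_1)\coloneqq W_Kx_K+b_K$, where
\begin{align*}
  x_{k+1}\coloneqq\phi(W_kx_k+b_k),\quad k=1,\dots,K-1.
\end{align*}
Here $x_k\in\mbb{R}^{n_k}$ with $n_k\ge1$, and $\phi$ applies to each entry a
scalar function with slopes in $[\underline{s},\overline{s}]$. Put
\begin{align*}
  S(k)\coloneqq n_1+\dots+n_k,\quad S(0)\coloneqq0,\quad N\coloneqq S(K).
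\end{align*}
The entries of $\mathbf{x}\coloneqq\mathrm{vcat}(x_1,\dots,x_K)$ are indexed
by the \emph{neurons} $\mcal{V}\coloneqq\{1,\dots,N\}$. Neuron $i$ belongs to
\emph{layer} $k$ if $S(k-1)<i\le S(k)$.

\subsection{LipSDP}

Define the matrices $E_k$, $A$, and $B$ by $E_k\mathbf{x}=x_k$ and
\begin{align*}
  A\mathbf{x}&=\mathrm{vcat}(W_1x_1,\dots,W_{K-1}x_{K-1}),\\
  B\mathbf{x}&=\mathrm{vcat}(x_2,\dots,x_K)
\end{align*}
for all $\mathbf{x}\in\mbb{R}^N$. Both $A$ and $B$ have one row for each
neuron outside the first layer, and \emph{we number their rows by these
neurons}, from $n_1+1$ to $N$. With the same numbering and a fixed integer
$\tau\ge0$, the multiplier is
\begin{align*}
  T\coloneqq\sum_r(\gamma_\alpha)_{rr}e_re_r^\top
  +\!\!\sum_{0<t-r\le\tau}\!\!(\gamma_\alpha)_{rt}(e_r-e_t)(e_r-e_t)^\top.
\end{align*}
We use only that $T$ is symmetric and that $T_{rt}=0$ when $|r-t|>\tau$. For
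$\gamma=(\gamma_\alpha,\gamma_\ell)$, let
$Z(\gamma)\coloneqq Z_\alpha+Z_\ell$, where
\begin{align*}
  Z_\alpha&\coloneqq
  \begin{bmatrix}A\\B\end{bmatrix}^\top
  \begin{bmatrix}
    -2\underline{s}\overline{s}T&(\underline{s}+\overline{s})T\\
    (\underline{s}+\overline{s})T&-2T
  \end{bmatrix}
  \begin{bmatrix}A\\B\end{bmatrix},\\
  Z_\ell&\coloneqq E_K^\top W_K^\top W_KE_K-\gamma_\ell E_1^\top E_1.
\end{align*}
LipSDP with bandwidth $\tau$ is the program
\begin{align}\label{eq:p1}
  \underset{\gamma\ge0}{\text{minimize}}\enskip\gamma_\ell
  \quad\text{subject to}\enskip Z(\gamma)\preceq0.
\end{align}
For $\tau=0$, every feasible point certifies
$L=\sqrt{\gamma_\ell}$~\cite{fazlyab}. For nondiagonal $T$ this certificate
can fail~\cite{pauli-training}, as~\cite{xue} also notes. The theorems below
concern the program itself and hold for every $\tau$.

\subsection{Chordal Sparsity}

A symmetric set $\mcal{E}\subseteq\mcal{V}\times\mcal{V}$ defines an
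undirected graph $\mcal{G}(\mcal{V},\mcal{E})$. We write
$\mbb{S}^N(\mcal{E})$ for the symmetric $N\times N$ matrices that vanish
outside $\mcal{E}$. A \emph{clique} is a set $\mcal{C}$ with
$\mcal{C}\times\mcal{C}\subseteq\mcal{E}$, and it is \emph{maximal} if no
other clique contains it. The graph is \emph{chordal} if each cycle of length
at least four has a \emph{chord}, an edge between two nonconsecutive
vertices. Finally, $E_{\mcal{C}}\in\mbb{R}^{|\mcal{C}|\times N}$ selects the
coordinates in $\mcal{C}$, in increasing order.

\section{Chordal Decomposition of LipSDP}

We now state the three theorems of~\cite{xue}, with their original numbers.
Complete proofs are in the appendix. The guiding fact, proved in
Lemma~\ref{lem:corner}, is that for $1\le k\le K-1$,
\begin{align}\label{eq:corner}
  Z(\gamma)_{ij}=0\quad\text{if } i\le S(k),\ j>S(k+1)+\tau.
\end{align}
Informally, the weights reach one layer ahead and the multiplier reaches
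$\tau$ neurons further. For the same range of $k$, define the intervals
\begin{align*}
  \mcal{C}_k\coloneqq\{i\in\mcal{V}:S(k-1)<i\le S(k+1)+\tau\}.
\end{align*}

\begin{theorem}\label{thm:sparsity}
For every $\gamma$, the matrix $Z(\gamma)$ lies in $\mbb{S}^N(\mcal{E})$,
where $\mcal{E}\coloneqq\bigcup_{k=1}^{K-1}\mcal{C}_k\times\mcal{C}_k$.
\end{theorem}

Once an interval reaches $N$, the later ones add no edges. We therefore set
\begin{align*}
  p\coloneqq\min\{k\ge1:S(k+1)+\tau\ge N\}\le K-1.
\end{align*}
Thus $|\mcal{C}_k|=n_k+n_{k+1}+\tau$ for $k<p$, while
$|\mcal{C}_p|=N-S(p-1)$.

\begin{theorem}\label{thm:cliques}
The graph $\mcal{G}(\mcal{V},\mcal{E})$ is chordal, and its maximal cliques
are exactly $\mcal{C}_1,\dots,\mcal{C}_p$.
\end{theorem}

Chordal-LipSDP has one symmetric matrix variable $Z_k$ of order
$|\mcal{C}_k|$ for each of these cliques:
\begin{align}\label{eq:p2}
\begin{split}
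  \underset{\gamma\ge0,\,Z_1,\dots,Z_p}{\text{minimize}}&\quad\gamma_\ell\\
  \text{subject to}&\quad
    Z(\gamma)=\sum_{k=1}^pE_{\mcal{C}_k}^\top Z_kE_{\mcal{C}_k},\\
  &\quad Z_1,\dots,Z_p\preceq0.
\end{split}
\end{align}

\begin{theorem}\label{thm:equiv}
A point $\gamma$ is feasible (respectively, optimal) for~\eqref{eq:p1} if and
only if there are $Z_1,\dots,Z_p$ such that $(\gamma,Z_1,\dots,Z_p)$ is
feasible (respectively, optimal) for~\eqref{eq:p2}. The two programs have the
same optimal value.
\end{theorem}

The proof exhibits the $Z_k$. Given $Z(\gamma)\preceq0$, take any
factorization $-Z(\gamma)=G^\top G$, for instance the symmetric square root.
For $0\le k<p$, let $P_k$ be the orthogonal projector onto the span of the
first $S(k)$ columns of $G$, so that $P_0=0$. Let $P_p\coloneqq I$. Then one
may take
\begin{align}\label{eq:formula}
  Z_k\coloneqq-E_{\mcal{C}_k}G^\top(P_k-P_{k-1})\,G\,E_{\mcal{C}_k}^\top.
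\end{align}

\section{Example}

We illustrate~\eqref{eq:formula} on an instance that can be checked by hand.
Take $K=4$, all dimensions and weights equal to $1$,
$[\underline{s},\overline{s}]=[0,1]$, and $\tau=1$. Then $p=2$,
$\mcal{C}_1=\{1,2,3\}$, and $\mcal{C}_2=\{2,3,4\}$. For $\gamma_\ell=1$ and
$T=I+(e_2-e_3)(e_2-e_3)^\top$,
\begin{align*}
  -Z(\gamma)&=\begin{bmatrix}
    1&-2&1&0\\-2&6&-4&0\\1&-4&4&-1\\0&0&-1&1
  \end{bmatrix}=G^\top G,\\
  G&=\begin{bmatrix}
    1&-2&1&0\\0&\sqrt2&-\sqrt2&0\\0&0&1&-1
  \end{bmatrix}.
\end{align*}
The matrix $Z(\gamma)$ is singular. Its $(1,4)$ entry is the zero given
by~\eqref{eq:corner}, and its $(1,3)$ entry shows that the threshold there
cannot be lowered in general. Since $P_1=\mathrm{diag}(1,0,0)$,
formula~\eqref{eq:formula} gives
{\small
\begin{align*}
  Z_1=-\begin{bmatrix}1&-2&1\\-2&4&-2\\1&-2&1\end{bmatrix},\quad
  Z_2=-\begin{bmatrix}2&-2&0\\-2&3&-1\\0&-1&1\end{bmatrix}.
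\end{align*}}

\subsection{Discussion}

Two choices shorten the proof. First, the argument in~\cite{xue} finds
separate patterns for $B^\top TA$, $A^\top TA$, and $B^\top TB$, and must then
fit them into a common one. We ask only where the entries vanish. For that
question the columns of $A$ and $B$ obey the same bounds, so the terms need
not be distinguished.

Second, the route through the chordal decomposition theorem needs chordality,
the maximal cliques, and a proof of that theorem. A proof by elimination must
in turn check that each step preserves semidefiniteness and sparsity, and
must allow for zero pivots. Formula~\eqref{eq:formula} needs none of this.
Besides~\eqref{eq:corner}, it uses only that a positive semidefinite matrix
is a Gram matrix and that orthogonal projectors increase with their ranges.

\section{Conclusions}

We have reproved the sparsity, clique, and equivalence theorems of~\cite{xue}
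for all depths, layer sizes, weights, slope bounds, and bandwidths. The
vanishing corners~\eqref{eq:corner} are the only property of the symmetric
matrix $Z(\gamma)$ that the argument needs.

\begin{thebibliography}{99}

\bibitem{fazlyab}
M.~Fazlyab, A.~Robey, H.~Hassani, M.~Morari, and G.~J. Pappas, ``Efficient
and accurate estimation of Lipschitz constants for deep neural networks,'' in
\emph{NeurIPS}, 2019, arXiv:1906.04893.

\bibitem{xue}
A.~Xue, L.~Lindemann, A.~Robey, H.~Hassani, G.~J. Pappas, and R.~Alur,
``Chordal sparsity for Lipschitz constant estimation of deep neural
networks,'' arXiv:2204.00846, 2022.

\bibitem{pauli-control}
P.~Pauli, D.~Gramlich, and F.~Allg\"ower, ``Lipschitz constant estimation for
general neural network architectures using control tools,''
arXiv:2405.01125, 2024.

\bibitem{eclipse}
Y.~Xu and S.~Sivaranjani, ``ECLipsE: Efficient compositional Lipschitz
constant estimation for deep neural networks,'' in \emph{NeurIPS}, 2024,
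arXiv:2404.04375.

\bibitem{kuang}
S.~Kuang, Y.~Xu, S.~Sivaranjani, and X.~Lin, ``The multiplicative Lipschitz
bound as an inductive bias,'' arXiv:2603.28113, 2026.

\bibitem{xue-verif}
A.~Xue, L.~Lindemann, and R.~Alur, ``Chordal sparsity for SDP-based neural
network verification,'' arXiv:2206.03482, 2022.

\bibitem{griewank}
A.~Griewank and Ph.~L. Toint, ``On the existence of convex decompositions of
partially separable functions,'' \emph{Math. Program.}, vol.~28, 1984.

\bibitem{agler}
J.~Agler, J.~W. Helton, S.~McCullough, and L.~Rodman, ``Positive semidefinite
matrices with a given sparsity pattern,'' \emph{Linear Algebra Appl.},
vol.~107, 1988.

\bibitem{kakimura}
N.~Kakimura, ``A direct proof for the matrix decomposition of
chordal-structured positive semidefinite matrices,'' \emph{Linear Algebra
Appl.}, vol.~433, 2010.

\bibitem{vandenberghe}
L.~Vandenberghe and M.~S. Andersen, ``Chordal graphs and semidefinite
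optimization,'' \emph{Found. Trends Optim.}, vol.~1, no.~4, 2015.

\bibitem{zheng}
Y.~Zheng, G.~Fantuzzi, and A.~Papachristodoulou, ``Chordal and factor-width
decompositions for scalable semidefinite and polynomial optimization,''
arXiv:2107.02379, 2021.

\bibitem{brockwell}
P.~J. Brockwell and R.~A. Davis, \emph{Time Series: Theory and Methods},
2nd~ed. Springer, 1991.

\bibitem{fulkerson}
D.~R. Fulkerson and O.~A. Gross, ``Incidence matrices and interval graphs,''
\emph{Pacific J. Math.}, vol.~15, 1965.

\bibitem{pauli-training}
P.~Pauli, A.~Koch, J.~Berberich, P.~Kohler, and F.~Allg\"ower, ``Training
robust neural networks using Lipschitz bounds,'' arXiv:2005.02929, 2020.

\end{thebibliography}

\appendix

\subsection{Proof of Theorem~\ref{thm:sparsity}}

Suppose that $Z(\gamma)_{ij}\ne0$. By symmetry we may assume $i\le j$. Let $k$
be the layer of $i$. If $k<K$, then Lemma~\ref{lem:corner} below gives
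$j\le S(k+1)+\tau$, so $i,j\in\mcal{C}_k$. If $k=K$, then $i$ and $j$ are both
in the last layer, which lies in $\mcal{C}_{K-1}$. \hfill$\square$

\subsection{Statement and proof of Lemma~\ref{lem:corner}}

\begin{lemma}\label{lem:corner}
Let $1\le k\le K-1$ and $i,j\in\mcal{V}$. If $i\le S(k)$ and
$j>S(k+1)+\tau$, then $Z(\gamma)_{ij}=0$.
\end{lemma}

\begin{proof}
The neurons $i$ and $j$ are in different layers, so $(Z_\ell)_{ij}=0$. The
entry $(Z_\alpha)_{ij}$ is a linear combination of the four numbers
\begin{align*}
  u^\top Tv=\sum_{r,t}u_rT_{rt}v_t,
\end{align*}
where $u$ is column $i$ of $A$ or $B$, and $v$ is column $j$ of $A$ or $B$. A
neuron's column in $B$ can be nonzero only in that neuron's own row, and its
column in $A$ only in the rows of the next layer. Hence $u_r\ne0$ forces
$r\le S(k+1)$, and $v_t\ne0$ forces $t\ge j$. Together these give $t-r>\tau$
and $T_{rt}=0$, so every summand vanishes.
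\end{proof}

\subsection{Proof of Theorem~\ref{thm:cliques}}

Since $\mcal{C}_k\subseteq\mcal{C}_p$ for $k>p$, the cliques
$\mcal{C}_1,\dots,\mcal{C}_p$ cover all vertices and edges. Their left
endpoints strictly increase, and so do their right endpoints, by the choice
of $p$. Thus none contains another, and \emph{the last of them that contains
a vertex $i$ also contains every neighbor $j>i$ of $i$}.

Apply this to the least vertex of a cycle of length at least four. Its two
neighbors on the cycle lie in one $\mcal{C}_k$, which gives a chord. Apply it
to the least vertex of a clique. The whole clique lies in one $\mcal{C}_k$,
so the maximal cliques are exactly $\mcal{C}_1,\dots,\mcal{C}_p$.
\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:equiv}}

Both programs minimize $\gamma_\ell$, so it suffices to prove the claim about
feasibility. The constraints of~\eqref{eq:p2} express $Z(\gamma)$ as a sum of
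negative semidefinite matrices, and so imply $Z(\gamma)\preceq0$.

Conversely, let $-Z(\gamma)=G^\top G$, where $G$ has columns $g_1,\dots,g_N$.
Recall that $P_k$ projects orthogonally onto
$\mathrm{span}\{g_i:i\le S(k)\}$ for $0\le k<p$, and that $P_p=I$. The ranges
are nested, so $0=P_0\preceq\dots\preceq P_p=I$, and
\begin{align}\label{eq:telescope}
  -Z(\gamma)=\sum_{k=1}^pG^\top(P_k-P_{k-1})\,G
\end{align}
is a sum of positive semidefinite terms. Fix $k$ and a neuron
$j\notin\mcal{C}_k$.
\begin{itemize}
  \item If $j\le S(k-1)$, then $P_kg_j=P_{k-1}g_j=g_j$.
  \item If $j>S(k+1)+\tau$, then $k<p$, and Lemma~\ref{lem:corner} gives
  $g_i^\top g_j=0$ for all $i\le S(k)$. Hence $P_kg_j=P_{k-1}g_j=0$.
\end{itemize}
In both cases $(P_k-P_{k-1})g_j=0$. The $k$th term of~\eqref{eq:telescope},
being symmetric, therefore vanishes outside $\mcal{C}_k\times\mcal{C}_k$. So
it equals $-E_{\mcal{C}_k}^\top Z_kE_{\mcal{C}_k}$ with $Z_k\preceq0$ given
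by~\eqref{eq:formula}, and the constraints of~\eqref{eq:p2} hold.
\hfill$\square$

\end{document}
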